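# Local edge privacy makes the Kesten–Stigum threshold information-theoretic: block models and minimax graphon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the members of a network trust no curator, each of them must randomize its own list of neighbors before answering an analyst. We determine what can be learned about the latent structure of a sparse undirected network under this constraint. Our results cover average degrees $d$, and numbers of rounds, up to a small power of the network size $n$. No locally edge-private protocol recovers the communities of a stochastic block model below the Kesten–Stigum threshold, even with unbounded computation. For a fixed number of communities and $d\ge\log^{11}n$, an efficient protocol succeeds above it. We also determine, up to a factor $\log^2n$ at a fixed privacy level, the minimax rates of locally private graphon estimation: $\min\{1,k/d\}$ for $k$ blocks and $d^{-2\alpha/(2\alpha+1)}$ for $\alpha$-Hölder graphons. These rates are polynomially slower in $d$ than those available to a trusted curator.

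## 1. Introduction

A single link in a network can record a private conversation, a payment or a medical contact. Local edge differential privacy protects such links without a trusted party: every node keeps its neighbor list and publishes only randomized answers. The statistical price of this guarantee is poorly understood for two basic learning problems, finding many communities and estimating a graphon.

The difficulty lies in the lower bounds. Local privacy for tabular data protects a user's whole record, and different users hold independent records. Neither property holds for networks. A node of degree $d$ may reveal many statistics of its list almost exactly, and each edge is seen by two nodes.

### 1.1 Statistical model and problem formulation

The data are a graph on $[n]$ with independent edges $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, where $P$ is symmetric. Put $p=d/n$.

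In the **stochastic block model** $\mathrm{SBM}(n,d,Q)$, the labels $\sigma_i$ are independent and uniform on $[k]$, and $P_{ij}=pQ_{\sigma_i\sigma_j}$. The matrix $Q$ is symmetric and nonnegative, and each of its rows has average $1$. Define
$$\Gamma=(Q-\mathbf 1\mathbf 1^\top)/k,\qquad \lambda=\|\Gamma\|.$$
The Kesten–Stigum threshold is $d\lambda^2=1$. Decelle et al. (2011) conjectured that it is the limit of efficient recovery. For large $k$, exhaustive search succeeds far below it (Banks et al., 2016; Abbe and Sandon, 2018).

In **graphon estimation**, the loss is $d^{-2}\|\widehat P-P\|_F^2$. We consider two classes.

- $\mathcal P_k$ consists of the matrices $P_{ij}=B_{z_iz_j}$, with $z\in[k]^n$ and $B\in[0,2p]^{k\times k}$ symmetric.
- $\mathcal P^\alpha$ consists of the matrices $P_{ij}=pf(\xi_i,\xi_j)$, with $\xi\in[0,1]^n$ and $f:[0,1]^2\to[0,2]$ symmetric, of $\alpha$-Hölder norm at most $2$.

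We address two questions.

1. At what signal strength does locally private community recovery become possible?
2. What is the minimax risk of locally private graphon estimation, and can interaction bring it down to the central rate?

### 1.2 Privacy framework

**Definition 1.1.** A mechanism $\mathcal M$ is $\varepsilon$-edge differentially private if $\mathbb P[\mathcal M(A)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(A')\in E]$ for all events $E$ and all graphs $A,A'$ that differ in one edge.

1. **Central privacy.** The mechanism is any randomized function of $A$.
2. **Local privacy** (Eden et al., 2023). In each of $T$ rounds, every node publishes a message of arbitrary length. The message depends on the node's full neighbor list, its private coins, public coins and earlier messages. The protocol is $\varepsilon$-LEDP if the whole transcript $Y$, including the public coins, satisfies Definition 1.1. Estimators are arbitrary functions of $Y$.

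### 1.3 Major contributions

1. **A sharp threshold.** Below the Kesten–Stigum threshold, the transcript carries $n^{1-\Omega(1)}$ nats about the labels (Theorem 2.1). This holds for polynomially many communities and rounds, and for $\varepsilon$ up to a small multiple of $\log n$. For fixed $k$, an efficient protocol succeeds above the threshold (Theorem 3.3).

2. **Minimax graphon rates.** Theorems 2.2 and 3.2 give the first row of the table below, up to a factor $\log^2n$. The estimator is efficient, uses $O(\log n)$ rounds, and needs neither $k$ nor $\alpha$.

3. **A separation from central privacy.** Proposition 4.1 gives the upper bounds in the second row.

| Fixed $\varepsilon$, $\log^2n\le d\le n^c$ | $\mathcal P_k$, $2\le k\le d$ | $\mathcal P^\alpha$ |
|---|---|---|
| Local | $k/d$ | $d^{-2\alpha/(2\alpha+1)}$ |
| Central | $(\log k)/d$ | $(\log d)/d$ |

### 1.4 Related work

Non-private graphon rates are due to Gao et al. (2015) and Klopp et al. (2017). Singular value thresholding attains slower rates (Chatterjee, 2015; Xu, 2018), and Luo and Gao (2024) give low-degree evidence that this gap is computational. We show that the thresholding rates are unconditional limits under local privacy.

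Central privacy for graphons and block models is studied by Borgs et al. (2015), Chen et al. (2023) and Cohen-Addad et al. (2026). In the local model, Hehir et al. (2022) analyze randomized response, which needs $d\gg\sqrt n$. Chakraborty et al. (2024) study membership estimation from privatized edges. Suppakitpaisarn and Mukherjee (2025) analyze a private power iteration for degrees of order at least $\sqrt n$.

Work on interactive lower bounds has concentrated on subgraph counting and other worst-case problems (Eden et al., 2023; Chen and Peng, 2026). Raskhodnikova et al. (2026) point out that overlapping neighbor lists defeat the tabular techniques. We know of no earlier work that determines the many-community threshold or the graphon rates for interactive local protocols.

Our lower bound uses the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). The idea of deriving belief propagation equations from pinning comes from Coja-Oghlan and Perkins (2019), and their non-backtracking linearization from Krzakala et al. (2013). Our protocols are variants of the noisy power method (Hardt and Price, 2014; Balcan et al., 2016). Hardt and Talwar (2010) and Nikolov et al. (2013) showed that pure privacy can match Gaussian error up to logarithms. Lemma 3.1 is a distributional version of that fact.

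### 1.5 Notation and paper organization

We write $A_i$ for the neighbor set of $i$, $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{avg}$ for an average over nodes. The notation $\lesssim$ hides constants. Section 2 states the lower bounds, Section 3 gives the local protocols, and Section 4 treats central privacy. Proofs are in the appendices.

## 2. Privacy–utility trade-offs

### 2.1 Lower bound for community recovery

**Theorem 2.1.** For every $\zeta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Suppose that
$$d\lambda^2\le1-\zeta,\qquad d\ge\log^2n,\qquad \max\{d,k,T,e^\varepsilon\}\le n^c.$$
Then every $T$-round $\varepsilon$-LEDP protocol on $\mathrm{SBM}(n,d,Q)$ satisfies $I(\sigma;Y)\le n^{1-c}$.

The proof tracks a quantity $D$, which measures how well a typical node can guess its own label from its list and the public information. Privacy keeps every list diffuse under the posterior, and this forces the posterior to satisfy the belief propagation equations approximately. Below the threshold, these equations leave a gap: $D$ is either negligible or above a barrier. While $D$ is negligible, a local message carries almost no information about the labels, so the protocol cannot cross the barrier.

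### 2.2 Lower bounds for graphon estimation

Let $\mathcal R^{\rm loc}_{\varepsilon,T}(\mathcal P)$ be the minimax risk over $\mathcal P$ among $T$-round $\varepsilon$-LEDP protocols.

**Theorem 2.2.** There is an absolute $c>0$ such that, if $n$ is large, $d\ge\log^2n$ and $\max\{d,T,e^\varepsilon\}\le n^c$, then for all $k\ge2$ and $\alpha>0$,
$$\mathcal R^{\rm loc}_{\varepsilon,T}(\mathcal P_k)\gtrsim\min\{1,k/d\},\qquad \mathcal R^{\rm loc}_{\varepsilon,T}(\mathcal P^\alpha)\gtrsim_\alpha d^{-2\alpha/(2\alpha+1)}.$$

## 3. Locally private estimation via noisy weighted degrees

Our protocols release only weighted degrees $\sum_{j\in A_i}v_j$, for public vectors $v_j$.

**Lemma 3.1.** Let $v_1,\dots,v_n\in\mathbb R^m$ have norm at most $R$, and let $s^2\ge10R^2\varepsilon^{-2}\log n$. There is a random vector whose addition makes $\sum_{j\in A_i}v_j$ $\varepsilon$-edge differentially private, and which equals an $\mathcal N(0,s^2I)$ vector with probability $1-O(n^{-4})$.

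**The estimator.** For a large absolute constant $C_0$, set
$$\nu^2=\frac{C_0d\log^2n}{\varepsilon},\qquad s=\frac{\nu}{\sqrt n},\qquad m=\Big\lceil400\Big(\frac{d^2}{\nu^2}+\log n\Big)\Big\rceil,\qquad L=\lceil\log_2n\rceil.$$
If $\nu>d$, output $0$. Otherwise proceed as follows.

1. Publicly give each pair an independent uniform color in $[L]$. Let $A^{(t)}$ contain the edges of color $t$. Draw $X_0\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,s^2)$ entries.
2. For $t=1,\dots,L$, put $V_t=X_{t-1}(X_{t-1}^\top X_{t-1})^{-1/2}$. If some row of $V_t$ has norm above $10\sqrt{m/n}$, stop and output $0$. Otherwise node $i$ releases row $i$ of $X_t=LA^{(t)}V_t+\text{noise}$, using Lemma 3.1 at scale $s$.
3. Soft-threshold the singular values of $X_LV_L^\top$ at $183\nu$, and clip the entries to $[0,2p]$.

**Theorem 3.2.** Let $n$ be large, $\varepsilon\le1$ and $\log^2n\le d\le n^{1/4}$. The protocol is $\varepsilon$-LEDP, and for every symmetric $P\in[0,2p]^{n\times n}$,
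$$\mathbb E\|\widehat P-P\|_F^2\lesssim\inf_B\Big\{\|B-P\|_F^2+(1+\operatorname{rank}B)\frac{d\log^2n}{\varepsilon}\Big\}.$$
In particular, its risk is $O\big(\frac{k\log^2n}{\varepsilon d}\big)$ on $\mathcal P_k$ and $O_\alpha\big((\frac{\log^2n}{\varepsilon d})^{2\alpha/(2\alpha+1)}\big)$ on $\mathcal P^\alpha$.

Splitting the edges into colors loses signal, so reaching the exact threshold needs a separate protocol. Define the overlap of a unit vector $x\in\mathbb R^n$ with the labels by
$$\operatorname{ov}(x)=\max\Big\{n^{-1/2}\sum_ix_iv(\sigma_i):\ \sum_av(a)=0,\ \sum_av(a)^2=k\Big\}.$$
*Weak recovery* means achieving overlap at least a positive constant with probability tending to one.

**Theorem 3.3.** Fix $k$, $\varepsilon$ and $\beta=\lambda\sqrt d$, and let $\log^{11}n\le d\le n^{o(1)}$.

- If $\beta>1$, an efficient $\varepsilon$-LEDP protocol achieves weak recovery in $O(\log n)$ rounds.
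- If $\beta<1$, the overlap of every $\varepsilon$-LEDP protocol with $n^{o(1)}$ rounds tends to zero in probability.

## 4. Estimation under central differential privacy

For comparison, we record a standard consequence of the exponential mechanism (McSherry and Talwar, 2007), applied to least squares as in Borgs et al. (2015).

**Proposition 4.1.** For $\varepsilon\le1$ and $k\ge2$, there is a central $\varepsilon$-edge private estimator such that, for every symmetric $P\in[0,2p]^{n\times n}$,
$$d^{-2}\,\mathbb E\|\widehat P-P\|_F^2\lesssim d^{-2}\min_{B\in\mathcal P_k}\|B-P\|_F^2+\frac{\log k+k^2n^{-1}\log n}{\varepsilon d}.$$

On $\mathcal P^\alpha$, taking $k=\lceil d^{1/(2\min\{\alpha,1\})}\rceil$ gives risk $O_\alpha(\log d/(\varepsilon d))$ whenever $d\le n^{\min\{\alpha,1\}/2}$. For $d=n^a$ with $a$ small, the local and central risks therefore differ by a power of $n$.

## 5. Discussion and future directions

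In sparse networks, local edge privacy turns two conjectured computational limits into statistical ones. Our lower bounds concern pure privacy, with degrees and rounds at most $n^c$, and we have not optimized $c$. Denser graphs and general $(\varepsilon,\delta)$-private protocols remain open. So do the logarithmic factors in the graphon rates and their dependence on a vanishing $\varepsilon$.

## References

- Abbe, Fan, Wang, Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*
- Abbe, Sandon (2018). Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*
- Balcan, Du, Wang, Yu (2016). An improved gap-dependency analysis of the noisy power method. *COLT*.
- Banks, Moore, Neeman, Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
- Borgs, Chayes, Smith (2015). Private graphon estimation for sparse graphs. *NeurIPS*.
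- Chakraborty, Chatterjee, Nandy (2024). PriME: Privacy-aware membership profile estimation in networks. arXiv:2406.02794.
- Chatterjee (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.*
- Chen et al. (2023). Private estimation algorithms for stochastic block models and mixture models. *NeurIPS*.
- Chen, Peng (2026). The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.
- Cohen-Addad, Epasto, Kaplan, Komlós, Lattanzi (2026). An efficient private algorithm for community detection. arXiv:2606.14540.
- Coja-Oghlan, Perkins (2019). Bethe states of random factor graphs. *Comm. Math. Phys.*
- Decelle, Krzakala, Moore, Zdeborová (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*.
- Eden, Liu, Raskhodnikova, Smith (2023). Triangle counting with local edge differential privacy. arXiv:2305.02263.
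- Féral, Péché (2007). The largest eigenvalue of rank one deformation of large Wigner matrices. *Comm. Math. Phys.*
- Gao, Lu, Zhou (2015). Rate-optimal graphon estimation. *Ann. Statist.*
- Hardt, Price (2014). The noisy power method. *NeurIPS*.
- Hardt, Talwar (2010). On the geometry of differential privacy. *STOC*.
- Hehir, Slavković, Niu (2022). Consistent spectral clustering of network block models under local differential privacy. *J. Privacy and Confidentiality*.
- Klopp, Tsybakov, Verzelen (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*
- Koltchinskii, Lounici, Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*
- Krzakala et al. (2013). Spectral redemption in clustering sparse networks. *PNAS*.
- Latała, van Handel, Youssef (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*
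- Luo, Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Nikolov, Talwar, Zhang (2013). The geometry of differential privacy: the sparse and approximate cases. *STOC*.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Raskhodnikova, Smith, Wagaman, Zavyalov (2026). Local node differential privacy. arXiv:2602.15802.
- Suppakitpaisarn, Mukherjee (2025). Locally differentially private graph clustering via the power iteration method. arXiv preprint.
- Xu (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.

## Appendix A. Proofs of results in Section 2

### A.1 Proof of Theorem 2.1

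We use constants $\ell\in\mathbb N$ and $\iota\in(0,\zeta/4]$ that depend only on $\zeta$. They are chosen at the end of Section A.5. Let $\Lambda=dkTe^\varepsilon\le n^{4c}$. We write $u\lesssim_*v$, or $u=O_*(v)$, if $|u|\le C\Lambda^Cv$ for some $C=C(\zeta)$. The constant $c$ is chosen last. Note that $Q_{ab}\le k$.

**Factorization.** Order the messages $M_1,\dots,M_{nT}$ by round and then by node. Let $Y_t$ consist of the public coins and the first $t$ messages. Given $(A,Y_{t-1})$, the law of $M_t$ depends on $A$ only through the speaker's list. Hence the likelihood of $Y_t$ has the form $\prod_if_i(A_i)$, where the positive functions $f_i$ depend on $Y_t$. Define
$$r_{ij}=r_{ij}(A_i)=\frac{f_i(A_i\cup\{j\})}{f_i(A_i\setminus\{j\})}.$$
Privacy gives $r_{ij}(N)r_{ji}(N')\in[e^{-\varepsilon},e^\varepsilon]$ for all $N,N'$. Multiplying each $f_i(N)$ by $\prod_{j\in N}(r_{ji}(\emptyset)/r_{ij}(\emptyset))^{1/2}$ leaves the likelihood unchanged. After this normalization,
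$$\kappa^{-1}\le r_{ij}\le\kappa,\qquad\kappa=e^{2\varepsilon}.$$
Let $g_m(N)$ be the conditional density of $M_t=m$ when the speaker's list is $N$. It is a ratio of two transcript likelihoods, so adding one element to $N$ changes it by a factor in $[\kappa^{-1},\kappa]$.

**Pinning.** Let $X_i=(\sigma_i,A_i)$, and let the ball $B_i$ record $X_u$ for all nodes $u$ within distance $\ell$ of $i$. Draw independent uniform nodes $j_1,j_2,\dots$ and a uniform integer $0\le s<\lceil\sqrt n\rceil$. For the analysis only, reveal
$$Z=\big(s,(j_a,B_{j_a})_{a\le s}\big).$$
Call a node *pinned* if it lies within distance $\ell$ of some $j_a$ with $a\le s$, and *touched* if it lies within distance $\ell+1$. Both sets are determined by $Z$, and conditioning on $Z$ amounts to fixing $X_u$ for the pinned nodes.

A ball has expected size $O_*(1)$, and hence entropy $O_*(1)$. Therefore $H(Z)\lesssim_*\sqrt n$, and each node is touched with probability $O_*(n^{-1/2})$.

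Put $F_t=(Z,Y_t)$. When $t$ is fixed we drop it, and write $\mathbb E_F,\mathbb P_F$ for conditioning on $F$. The quantity we track is
$$D=\operatorname{avg}_iD_i,\qquad D_i=\mathbb E_F\big\|\mathbb P_F(\sigma_i=\cdot\mid A_i)-\mathbf 1/k\big\|_1.$$
Its value at time $t$ is denoted $D(t)$.

**The error variable.** Let $\mathcal G$ be the event that

- every label frequency is within $n^{-1/3}$ of $1/k$;
- every degree is within $\iota d$ of $d$;
- $\|A-P\|\le2(1+\iota)\sqrt d$.

We use the following bound of Latała et al. (2018, Section 4). If a symmetric matrix $W$ has independent centered entries bounded by $1$, and the variances in each row sum to at most $v$, then
$$\mathbb P\big(\|W\|\ge(2+\iota)\sqrt v+x\big)\le ne^{-c_\iota x^2}.\tag{1}$$
Since $d\ge\log^2n$, this and the Chernoff bound show that $\mathbb P(\mathcal G^c)$ is smaller than any fixed power of $1/n$.

For a family of random variables, let $\operatorname{dep}(\cdot)$ be the total variation distance between their joint law and the product of their marginals, all given $F$. Let $S$ be the set of values of $\mathrm{Poisson}(n^{1/6})$ fresh uniform nodes. Define $\omega$ as the minimum of $1$ and
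$$n^{-1/12}+\mathbb E_S\operatorname{dep}\big((X_j)_{j\in S}\big)+\operatorname{avg}_{i,j}\operatorname{dep}(B_i,B_j)+n\,\mathbb P_F(\mathcal G^c)+\operatorname{avg}_i\mathbb P_F(i\text{ is touched or }B_i\text{ has a cycle}).$$

We shall use four lemmas.

**Lemma A.1.** For every $t$, $\mathbb E\,\omega\lesssim_*n^{-1/12}$.

**Lemma A.2.** Let $J\subseteq[n]$, and let $f:2^J\to(0,\infty)$ satisfy $f(N\cup\{j\})\le Kf(N)$ with $K\lesssim_*1$. For $x\in[0,\infty)^J$, put $\Phi_f(x)=\sum_Nf(N)\prod_{j\in N}x_j$. Let $\mu_{f,x}$ be the law on subsets of $J$ proportional to the summands.

(a) Both $|\log\Phi_f(x)-\log\Phi_f(x')|$ and $\mathrm{TV}(\mu_{f,x},\mu_{f,x'})$ are at most $K\|x-x'\|_1$. Also $\mu_{f,x}(N\supseteq N_0)\le\prod_{j\in N_0}Kx_j$.

(b) Suppose that $f$ is fixed given $F$, and that each $x_j\in[0,O_*(1/n)]$ is a function of $(X_j,F)$. Then
$$\mathbb E_F\min\{1,|\log\Phi_f(x)-\log\Phi_f(\mathbb E_Fx)|\}\lesssim_*\omega.$$

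**Lemma A.3.** Let $R$ be an independent random set that contains each node independently with probability $\theta\in[0,n^{-1/96}]$, and put $A_R=(A_j)_{j\in R}$. For an $F_{t-1}$-measurable event $E$, let $I_E$ denote conditional mutual information integrated over $E$ only. Then
$$I_E(\sigma;M_t\mid F_{t-1},R,A_R)\lesssim_*\mathbb E[1_ED(t-1)]+n^{-1/12}.$$

**Lemma A.4.** At every time, $D\lesssim_*D^{3/2}+\omega^{1/4}$.

**Stopping at the barrier.** By Lemma A.4, there is a deterministic $D_*$ with $1/D_*\lesssim_*1$ such that $D\le D_*$ implies $D\lesssim_*\omega^{1/4}$. Let $\tau$ be the first $t\ge0$ with $D(t)>D_*$, or $nT$ if there is none. Apply Lemma A.3 with $E=\{t\le\tau\}$ and sum over $t$. Lemma A.1 and Jensen's inequality give
$$I(\sigma;F_\tau\mid Z,R,A_R)\lesssim_*n^{1-1/48}.\tag{2}$$

Take $\theta=n^{-1/96}$. We claim that
$$I(\sigma_R;A_R\mid R)\lesssim_*\theta^2n.\tag{3}$$
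Bound the left side by the divergence of the law of $A_R$, given $\sigma_R$, from independent $\mathrm{Bernoulli}(p)$ edges. Pairs inside $R$ contribute $O_*(|R|^2/n)$. The edge sets joining different outside nodes to $R$ are conditionally independent. Each has divergence at most
$$\log(1+\chi^2)=\log\mathbb E_{a,b}\prod_{j\in R}\Big(1+\frac{p(Q_{a\sigma_j}-1)(Q_{b\sigma_j}-1)}{1-p}\Big),$$
where $a,b$ are independent uniform labels. The linear term of the product has mean zero. With $x=2k^2p|R|$, the display is thus at most $\log(e^x-x)\le x^2$. This proves (3).

On the other hand, the labels are independent, so Pinsker's inequality gives
$$I(\sigma_R;F_\tau,A_R\mid R)\ge\theta\sum_jI(\sigma_j;F_\tau,A_j)\ge\tfrac12\theta nD_*^2\,\mathbb P(\tau<nT).$$
By (2), (3) and the bound on $H(Z)$, the left side is $O_*(n^{1-1/48})$. Hence $\mathbb P(\tau<nT)\lesssim_*n^{-1/96}$. Finally, (2) with $\theta=0$ yields
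$$I(\sigma;Y)\le H(Z)+I(\sigma;F_\tau\mid Z)+\mathbb P(\tau<nT)\,n\log k\lesssim_*n^{1-1/96}.$$
Taking $c$ small completes the proof. ∎

### A.2 Proof of Lemma A.1

Let $h_s$ be the entropy of $B_{j_{s+1}}$ given $Y_t$, $j_1,\dots,j_{s+1}$ and $B_{j_1},\dots,B_{j_s}$. This sequence is nonnegative, nonincreasing and $O_*(1)$.

Consider the balls of $u$ fresh uniform nodes. By the chain rule, the expected divergence of their joint law given $F$ from the product of its marginals is
$$\mathbb E_s\sum_{a<u}(h_s-h_{s+a})\lesssim_*u^2/\sqrt n,$$
where the bound follows by telescoping in $s$. By data processing and Pinsker's inequality, both dependence terms in $\omega$ have mean $O_*(n^{-1/12})$.

A union bound over paths shows that a ball contains a cycle with probability $O_*(1/n)$. The other terms were bounded above. ∎

### A.3 Proof of Lemma A.2

(a) The hypothesis gives $0\le\partial_j\log\Phi_f\le K$, which is the first bound. The inclusion bound follows from $f(N\cup N_0)\le K^{|N_0|}f(N)$. Both $\mu_{f,x}$ and $\mu_{f,x'}$ dominate the measure
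$$N\mapsto\frac{f(N)\prod_{j\in N}\min(x_j,x'_j)}{\max\{\Phi_f(x),\Phi_f(x')\}},$$
whose mass is at least $e^{-K\|x-x'\|_1}$. This gives the total variation bound.

(b) First let $z$ have independent nonnegative coordinates. Starting from $\mathbb Ez$, replace the coordinates by those of $z$ one at a time. Since $\Phi_f$ is multi-affine, step $j$ multiplies it by $1+K_j(z_j-\mathbb Ez_j)$, where $K_j\in[0,K]$ depends only on earlier coordinates. So $\Phi_f(z)/\Phi_f(\mathbb Ez)$ has mean $1$ and variance at most $\exp(K^2\sum_j\operatorname{Var}z_j)-1$.

The set $S$ contains each node independently with some probability $\gamma\asymp n^{-5/6}$. Take $z_j=x_j1\{j\in S\}/\gamma$ and apply the variance bound twice.

- Given $x$, the ratio $\Phi_f(z)/\Phi_f(x)$ has mean $1$ and variance $O_*(n^{-1/6})$.
- Under the product of the marginals of the $X_j$, the same holds for $\Phi_f(z)/\Phi_f(\mathbb E_Fx)$.

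Passing from this product law to the true law changes the law of $z$ by at most $\omega$ in total variation. Conclude by the triangle inequality and $\min\{1,|\log u|\}\le2|u-1|$. ∎

### A.4 Proof of Lemma A.3

**The conditional law of one node.** Let $i$ be untouched. Let $O_i$ consist of all other labels and all edges not incident to $i$. The factorization gives
$$\mathbb P_F(\sigma_i=a,A_i=N\mid O_i)\propto w_a\,f_i(N)\prod_{j\in N}\tilde x^a_j,\tag{4}$$
where
$$\tilde x_j^a=\frac{pQ_{a\sigma_j}r_{ji}}{1-pQ_{a\sigma_j}}\,1\{j\text{ is not pinned}\},\qquad w_a=\prod_{j\ne i}(1-pQ_{a\sigma_j}).$$
Put $x_j^a=pQ_{a\sigma_j}r_{ji}$, so that $\|\tilde x^a-x^a\|_1\lesssim_*\omega$. Define
$$c_{ji}=\mathbb E_Fr_{ji},\qquad \delta_{ji}=\frac{\mathbb E_F[r_{ji}(ke_{\sigma_j}-\mathbf 1)]}{c_{ji}}\in\mathbb R^k,\qquad x_j^0=pc_{ji}.$$
Since $r_{ji}$ is a function of $A_j$ with values in $[\kappa^{-1},\kappa]$, we have $\|\delta_{ji}\|\lesssim_*D_j$. Thus
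$$\mathbb E_Fx_j^a=x_j^0\big(1+(\Gamma\delta_{ji})(a)\big),\qquad\|\mathbb E_Fx^a-x^0\|_1\lesssim_*D.\tag{5}$$

**The message.** Let $i$ be the speaker and $F=F_{t-1}$. If $i\in R$, the information is zero. If $i$ is touched, compare the law of the message with its law on the empty list. This case contributes at most $2\varepsilon\,\mathbb E[|A_i|1\{i\text{ is touched}\}]\lesssim_*n^{-1/2}$.

Otherwise, condition further on $O_i$, $\sigma_i=a$ and $A_i\cap R=N_0$. These determine $(\sigma,A_R)$. On subsets of $J=[n]\setminus(R\cup\{i\})$, put
$$f(N)=f_i(N_0\cup N),\qquad f^m(N)=f(N)\,g_m(N_0\cup N).$$
By (4), the message has density $q(m)=\Phi_{f^m}(\tilde x^a)/\Phi_f(\tilde x^a)$. The reference density $q_0(m)=\Phi_{f^m}(x^0)/\Phi_f(x^0)$ depends only on $(F,R,A_R)$. So the information is at most the expected value of $\mathrm{KL}(q,q_0)$.

For $x\in\{\tilde x^a,x^0\}$, Lemma A.2(a) gives
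$$\mathbb E_{\mu_{f,x}}\kappa^{\pm|N|}=\Phi_f(\kappa^{\pm1}x)/\Phi_f(x)=e^{O_*(1)}.$$
Hence both densities equal $g_m(N_0)e^{O_*(1)}$, and
$$\mathrm{KL}(q,q_0)\le\int(q-q_0)\log\frac q{q_0}\lesssim_*\mathrm{TV}(q,q_0)\le\int q_0\min\Big\{1,\Big|\log\frac q{q_0}\Big|\Big\}.$$
For fixed $(R,a,N_0)$, Lemma A.2 and (5) bound the mean of the right side over $O_i$ by $O_*(D+\omega)$.

Uniformly in $O_i$, the conditional probability of $(a,N_0)$ is at most $(O_*(1/n))^{|N_0|}$. Summing these weights and averaging over $R$ gives at most $ke^{O_*(\theta)}\le2k$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Lemma A.4

Put $\Delta=D+\omega$ and $\eta=D^2+\sqrt\omega$. We may assume $\Delta\le(C\Lambda^C)^{-1}$ for a large $C$, since the claim is otherwise trivial.

**Step 1: the belief propagation equation.** We show that, for untouched $i$, the law of $X_i$ given $F$ is within $O_*(\omega)$ in total variation of
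$$\pi_i(a,N)\propto f_i(N)\prod_{j\in N}x_j^0\big(1+(\Gamma\delta_{ji})(a)\big).\tag{6}$$
Let $\varphi(a,N)$ be any test function with values in $[1,2]$. By (4),
$$\mathbb E_F[\varphi(X_i)\mid O_i]=\frac{\sum_aw_a\Phi_{f_i\varphi(a,\cdot)}(\tilde x^a)}{\sum_aw_a\Phi_{f_i}(\tilde x^a)}.$$
On $\mathcal G$, we have $w_a/w_b=1+O_*(n^{-1/3})$. Applying Lemma A.2 to the $2k$ partition functions, we may replace $\tilde x^a$ by $\mathbb E_Fx^a$ at an expected cost of $O_*(\omega)$. This proves (6).

**Step 2: linearization.** By (5) and Lemma A.2(a), $\pi_i$ is within $O_*(D)$ of $\mathrm{Unif}[k]\otimes\mu_{f_i,x^0}$. Therefore $D_i\lesssim_*\Delta$ for every untouched $i$.

Redefine $\delta_{ji}=0$ for touched $j$. This changes (6) by $O_*(\omega)$, and now $\|\delta_{ji}\|\lesssim_*\Delta$ for all pairs. For $1\le s\le\ell$, define
$$y_i^{(s)}=\Gamma^s\sum_{i=i_0,i_1,\dots,i_s}\delta_{i_si_{s-1}},$$
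where the sum runs over non-backtracking walks in $A$. Set $y_i^{(s)}=0$ if some node within distance $s-1$ of $i$ has degree above $2d$. This does not happen on $\mathcal G$. Then $y_i^{(s)}$ is a function of $(B_i,F)$ of norm $O_*(\Delta)$. Write $y_i=y_i^{(1)}$.

The coordinates of $y_i$ sum to zero. Expanding the product in (6) for $|N|\le2d$ therefore gives, for untouched $i$,
$$\mathbb E_F\big\|k\,\mathbb P_F(\sigma_i=\cdot\mid A_i)-\mathbf 1-y_i\big\|\lesssim_*\eta.\tag{7}$$
For untouched $j$, the definition of $\delta_{ji}$ and (7) imply $\mathbb E_F[r_{ji}(y_j-\delta_{ji})]=O_*(\eta)$. The integrand is a function of $A_j$ of size $O_*(\Delta)$, so inserting a factor $Q_{a\sigma_j}$ changes its mean by $O_*(\Delta D_j)=O_*(\eta)$. Thus, for all $i\neq j$ and all $a$,
$$\mathbb E_F[Q_{a\sigma_j}r_{ji}(y_j-\delta_{ji})]=O_*(\eta).\tag{8}$$

**Step 3: longer walks have the same conditional mean.** We prove by induction that, for $s\le\ell$,
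$$\operatorname{avg}_i\mathbb E_F\big\|\mathbb E_F[y_i^{(s)}\mid X_i]-y_i\big\|\lesssim_*\eta.\tag{9}$$
The case $s=1$ is trivial. Assume (9) for $s$.

If neither $i$ nor $j$ is pinned, adding the edge $ij$ multiplies the posterior weight by $r_{ij}r_{ji}P_{ij}/(1-P_{ij})$. In particular, $\mathbb P_F(A_{ij}=1)\lesssim_*1/n$. Let the superscript $-$ denote evaluation with the edge $ij$ deleted. For any function $G$ with $|G|\le1$, it follows that
$$\mathbb E_F[A_{ij}G(B_i^-,B_j^-)]=p\,\mathbb E_\otimes[Q_{\sigma_i\sigma_j}r_{ij}r_{ji}G(B_i,B_j)]+O_*\Big(\frac{\operatorname{dep}(B_i,B_j)}n+\frac1{n^2}\Big),$$
where $\mathbb E_\otimes$ uses the product of the two marginals given $F$.

Apply this coordinatewise to $G=g_i(\sigma_i,A_i\cup\{j\})(y_j^{(s)}-\delta_{ji})$ with $|g_i|\le1$, and integrate over $B_j$ first. By (8) and (9),
$$\frac1n\sum_{i\text{ untouched}}\sum_j\big\|\mathbb E_F[A_{ij}\,g_i(X_i)(y_j^{(s),-}-\delta_{ji})]\big\|\lesssim_*\eta.\tag{10}$$
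Pinned nodes $j$ contribute nothing here, because they are not adjacent to untouched nodes.

On $\mathcal G$, if $B_i$ has no cycle, then
$$y_i^{(s+1)}-y_i=\Gamma\sum_jA_{ij}(y_j^{(s),-}-\delta_{ji}).$$
Touched nodes, cycles and $\mathcal G^c$ contribute $O_*(\omega)$. Since the functions $g_i$ are arbitrary, (10) proves (9) for $s+1$.

**Step 4: three estimates.** For $v=(v_i)_{i\le n}$, put $\|v\|_{L^2}^2=\mathbb E_F[1_{\mathcal G}\operatorname{avg}_i\|v_i\|^2]$, and let $a_s=\|y^{(s)}\|_{L^2}$.

First, $y_i$ is a function of $(X_i,F)$, so (9) and Cauchy–Schwarz give
$$a_1^2\le a_1a_\ell+O_*(\Delta\eta).\tag{11}$$

Second, fix a label $a$ and consider $\operatorname{avg}_jQ_{a\sigma_j}y_j^{(s)}$. Its variance given $F$ is $O_*(\omega)$, by the pairwise dependence term in $\omega$. By (9), the bound $D_j\lesssim_*\Delta$ and (7), its mean is
$$\operatorname{avg}_j\mathbb E_Fy_j+O_*(\eta)=\mathbb E_F\operatorname{avg}_j(ke_{\sigma_j}-\mathbf 1)+O_*(\eta)=O_*(\eta).$$
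Since $(Py^{(s)})_i=d\operatorname{avg}_jQ_{\sigma_i\sigma_j}y_j^{(s)}$, we obtain
$$\|Py^{(s)}\|_{L^2}\lesssim_*\eta.\tag{12}$$

Third, put $u_i=\sum_{j\in A_i}\delta_{ij}$ and $b^2=\mathbb E_F[1_{\mathcal G}\operatorname{avg}_i\sum_jA_{ij}\|\delta_{ji}\|^2]$. Use (10) with $s=1$ and $g_i=1$, and take inner products with $\delta_{ji}$. On $\mathcal G$, we have $y_j^-=y_j-\Gamma\delta_{ij}$ whenever $A_{ij}=1$. Hence
$$b^2\le\sqrt{2d}\,a_1b+\lambda b^2+O_*(\Delta\eta).$$
Since $\lambda\le1/2$ and $\|u\|_{L^2}\le\sqrt{2d}\,b$, it follows that
$$\|u\|_{L^2}\le4d\,a_1+O_*(\sqrt{\Delta\eta}).\tag{13}$$

**Step 5: contraction.** Let $\eta'=\sqrt{\Delta\eta}+\eta$, and let $\mathrm{Deg}$ be the diagonal degree matrix. On $\mathcal G$, counting backtracking steps gives
$$y^{(2)}=\Gamma Ay-\Gamma^2u,\qquad y^{(s+1)}=\Gamma Ay^{(s)}-\Gamma^2(\mathrm{Deg}-I)y^{(s-1)}\quad(s\ge2).$$
By (12), (13) and $d\lambda^2\le1$, we have $a_2\le7a_1+O_*(\eta')$.

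Put $W=A-P$ and $d'=(1+\iota)^2d$. Then
$$y^{(s+1)}=\Gamma Wy^{(s)}-d'\Gamma^2y^{(s-1)}+\mathrm{err}_s,\qquad\|\mathrm{err}_s\|_{L^2}\le4\iota a_{s-1}+O_*(\eta).$$
The symmetric matrices $\Gamma$ and $W$ act on different indices, and $\|W\|\le2\sqrt{d'}$ on $\mathcal G$. In a joint eigenbasis, both characteristic roots of the homogeneous recurrence therefore have modulus at most $\lambda\sqrt{d'}\le\varrho:=1-\zeta/4$. Its fundamental solution after $m$ steps has norm at most $(m+1)\varrho^m$. Consequently, for $s\ge2$,
$$a_s\le8s\varrho^{s-2}a_1+\frac{64\iota}{\zeta^2}\max_{v<s}a_v+O_*(\eta').$$

If $\iota\le\zeta^2/128$, this gives $\max_{s\le\ell}a_s\le C_\zeta a_1+O_*(\eta')$, with $C_\zeta$ independent of $\ell$ and $\iota$. Choose $\ell\ge2$ with $8\ell\varrho^{\ell-2}\le1/4$, and choose $\iota$ so that also $64\iota C_\zeta/\zeta^2\le1/4$. Then $a_\ell\le a_1/2+O_*(\eta')$, and (11) yields $a_1\lesssim_*\eta'$. Finally, (7) gives
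$$D\lesssim_*a_1+\eta\lesssim_*D^{3/2}+\omega^{1/4}.\qquad∎$$

### A.6 Proof of Theorem 2.2

Let $q$ be a power of two with $2\le q\le2d$. Let $\Sigma$ be the Kronecker product of the symmetric Sylvester–Hadamard matrix of order $q/2$ with $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. It is a symmetric sign matrix with zero row sums and norm $\sqrt{2q}$. For $Q=\mathbf 1\mathbf 1^\top+a\Sigma$ with $0<a\le1/2$, we have $d\lambda^2=2a^2d/q$.

Suppose that $2a^2d/q\le1/2$. Theorem 2.1 gives $I(\sigma;Y)=o(n)$. For any matching, independence of the labels gives $\sum_{\{i,j\}}I(\sigma_i,\sigma_j;Y)\le I(\sigma;Y)$. Averaging over maximum matchings shows that $I(\sigma_i,\sigma_j;Y)=o(1)$ on average over pairs.

Each $\Sigma_{\sigma_i\sigma_j}$ with $i\ne j$ is a uniform sign. By Pinsker's inequality, its expected posterior variance is at least $1-2I(\sigma_i,\sigma_j;Y)$. The Bayes risk is therefore at least $(1-o(1))a^2$.

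For $\mathcal P_k$, take the largest power of two $q\le\min\{k,d\}$ and $a^2=q/(4d)$.

For $\mathcal P^\alpha$, take the smallest power of two $q\ge d^{1/(2\alpha+1)}$ and $a=c_\alpha q^{-\alpha}$. Let $\phi$ be a smooth function supported in $(-1/2,1/2)$ with $0\le\phi\le\phi(0)=1$. For small $c_\alpha$, the function
$$f(x,y)=1+a\sum_{b,b'}\Sigma_{bb'}\,\phi(qx-b+\tfrac12)\,\phi(qy-b'+\tfrac12)$$
has Hölder norm at most $2$, and $2a^2d/q\le1/2$. The choice $\xi_i=(\sigma_i-\frac12)/q$ realizes the block model above. ∎

## Appendix B. Proofs of results in Section 3

### B.1 Proof of Lemma 3.1

Let $h=10\varepsilon^{-1}\log n$. Use the noise $sg+h\sum_j\xi_jv_j$, where $g$ is standard Gaussian and the $\xi_j$ are independent integers with $\mathbb P(\xi_j=u)\propto n^{-5|u|}$. All the $\xi_j$ vanish with probability $1-O(n^{-4})$.

Let $\phi$ be the density of the noise. Fix $z$ and $j$, and put $\psi(t)=\log\phi(z+tv_j)$. Shifting $\xi_j$ by one shows that $|\psi(t\pm h)-\psi(t)|\le5\log n$. Since $\phi$ is a Gaussian mixture, $\psi''\ge-R^2/s^2$. Hence
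$$\pm h\psi'(t)\le5\log n+\frac{h^2R^2}{2s^2}\le h\varepsilon.$$
So $|\psi(1)-\psi(0)|\le\varepsilon$, which is the privacy claim. ∎

### B.2 Proof of Theorem 3.2

If $\nu>d$, then $\|P\|_F^2\le4\nu^2$ and the bound is immediate. Assume $\nu\le d$, so that $\varepsilon d\ge C_0\log^2n$.

**Privacy.** An edge affects one release of each endpoint, with $R=10L\sqrt{m/n}$. Lemma 3.1 at level $\varepsilon/2$ requires
$$\nu^2\ge C\varepsilon^{-2}(d^2/\nu^2+\log n)\log^3n.$$
This holds for large $C_0$.

**Noise bounds.** We may treat the added noise as Gaussian and assume that all degrees are at most $4d$. Write $X_t=PV_t+E_t$.

Condition on the earlier noise and on $A^{(1)},\dots,A^{(t-1)}$, which determine $V_t$. The entries of $LA^{(t)}$ are then independent, bounded by $L$, and of variance $O(Lp)$. Their means are $0$ on the diagonal and on earlier edges, and $P_{ij}+O(p^2)$ elsewhere. The mean matrix is thus within $O(pd)=o(s\sqrt m)$ of $P$ in operator norm.

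Let $\bar A$ be the centered matrix, and let $U_0$ be a fixed matrix with at most $m$ orthonormal columns. By the matrix Bernstein inequality, with probability $1-O(n^{-4})$,
$$\|\bar A\|\lesssim\sqrt{Ld\log n}+L\log n,\qquad\|U_0^\top\bar AV_t\|\lesssim\sqrt{Lpm\log n}+L\sqrt{m/n}\,\log n.$$
Adding the Gaussian part and taking $C_0$ large, we obtain
$$\|E_t\|\le3\nu,\qquad\|U_0^\top E_t\|\le4s\sqrt m.\tag{14}$$

Let the columns of $U$ be the eigenvectors of $P$ with eigenvalues of modulus above $\nu$. There are at most $4d^2/\nu^2\le m/100$ of them. We use (14) for $U_0=U$ and for every coordinate vector.

Given also $A^{(t)}$, the matrix $X_t$ is a fixed matrix plus Gaussian noise. Projecting away from the column space of the fixed part leaves a centered Gaussian matrix with at least $n-m$ rows. Similarly, restricting $U^\top X_t$ to the kernel of its fixed part leaves a centered Gaussian matrix with at least $0.99m$ columns. The standard Gaussian singular value bounds give
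$$\sigma_{\min}(X_t)\ge\nu/2,\qquad\sigma_{\min}(U^\top X_t)\ge s\sqrt m/2.\tag{15}$$

These bounds also hold for $t=0$, with $V_0=0$. All of them hold together with probability $1-O(1/n)$. Each row of $X_t$ then has norm at most $2d/\sqrt n+4s\sqrt m\le5s\sqrt m$. By (15), the protocol does not stop early.

**Convergence.** Let $\Pi=UU^\top$, and let $\mathcal U'$ be the span of the eigenvectors with eigenvalues of modulus above $72\nu$. Let $b_t$ be the least number such that every $w\in\mathcal U'$ equals $\Pi V_tc$ for some $c$ with $\|c\|\le b_t\|w\|$. By (14) and (15), $b_1\le\sqrt n$.

For such $w$ and $c$, we have $\Pi X_tc=Pw+\Pi E_tc$. By (14) and (15), there is $c'$ with $\Pi X_tc'=-\Pi E_tc$ and $\|c'\|\le8\|c\|$. The vector $y=X_t(c+c')$ lies in the column space of $V_{t+1}$ and satisfies
$$\Pi y=Pw,\qquad\|y-Pw\|\le9\|(I-\Pi)X_t\|\,\|c\|\le36\nu b_t\|w\|.\tag{16}$$
The map $P$ is a bijection of $\mathcal U'$ that expands norms by at least $72\nu$. So $b_{t+1}\le1+b_t/2$, and $b_{L-1}\le3$.

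Use (16) on $\mathcal U'$, and $\|Pw\|\le72\nu\|w\|$ on its orthogonal complement. This gives $\|(I-V_LV_L^\top)P\|\le180\nu$, and hence $\|X_LV_L^\top-P\|\le183\nu$.

**Thresholding.** Theorem 1 of Koltchinskii et al. (2011) implies the following. If $\|Y-P\|\le t$, then soft-thresholding $Y$ at $t$ has squared Frobenius error at most $\inf_B\{\|B-P\|_F^2+6t^2\operatorname{rank}B\}$. Clipping does not increase the error, and the failure event contributes $O(d^2/n)$. This proves the oracle inequality.

Matrices in $\mathcal P_k$ have rank at most $k$. For $\mathcal P^\alpha$, Taylor expansion in the first variable on $r$ equal intervals gives a matrix of rank $O_\alpha(r)$ with entrywise error $O_\alpha(pr^{-\alpha})$. Optimizing over $r$ finishes the proof. ∎

### B.3 Proof of Theorem 3.3

**Below the threshold.** Fix $a>0$. For a fixed unit vector $x$, Hoeffding's inequality gives $\mathbb P(\operatorname{ov}(x)\ge a)\le e^{-\Omega(n)}$. Data processing for relative entropy then bounds the probability that a protocol reaches overlap $a$ by $O((I(\sigma;Y)+1)/n)$. This is $o(1)$ by Theorem 2.1.

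**Above the threshold.** Condition on labels whose frequencies are within $n^{-1/3}$ of $1/k$. Statements below hold with probability tending to one. Write
$$M=\frac{A-p\mathbf 1\mathbf 1^\top}{\sqrt d}=H+S,\qquad H=\frac{A-P}{\sqrt d},\qquad S=\sum_{a<k}\beta_aw_aw_a^\top.$$
Here $w_a(i)=v_a(\sigma_i)/\sqrt n$, where the $v_a\perp\mathbf 1$ are orthogonal eigenvectors of $\Gamma$ with $\|v_a\|^2=k$. The $w_a$ are asymptotically orthonormal, and $\max_a|\beta_a|=\beta$. By (1), $\|H\|\le2+o(1)$. Replacing $M$ by $-M$ in the analysis if necessary, assume $\beta_1=\beta$.

*Existence of an outlier.* This is the usual spiked-matrix transition (Féral and Péché, 2007), which we verify here. The diagonal of $H$ is negligible. For fixed $s$, expand $\mathbb E\,w_a^\top H^sw_b$ over walks that use every edge at least twice.

Walks with $u$ vertices and $e$ distinct edges contribute $O(n^{u-1-e}d^{e-s/2})$, where $u\le e+1$ and $e\le s/2$. So only doubly traversed trees survive, and these walks are closed. The variances in each row sum to $1+o(1)$, so the limit is $1\{a=b\}$ times the $s$th semicircle moment. The same count, for pairs of walks that share an edge, bounds the variance by $O(1/n)$.

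For fixed $z>2$ and $G=(z-H)^{-1}$, the Neumann series now gives
$$w_a^\top Gw_b\to m(z)1\{a=b\},\qquad m(z)=\tfrac12\big(z-\sqrt{z^2-4}\big).$$
Choose $z_0>2$ with $\beta m(z_0)>1$. At $z=z_0$, the vector $x=Gw_1$ satisfies $x^\top(z_0-M)x\to m(z_0)-\beta m(z_0)^2<0$. Hence $\mu:=\|M\|\ge z_0$.

Fix $z_1\in(2,z_0)$, and call an eigenvalue an *outlier* if its modulus exceeds $z_1$. There are fewer than $k$ outliers, since $\operatorname{rank}S<k$.

*Delocalization.* We use a leave-one-out argument in the style of Abbe et al. (2020). Fix $|z|\ge z_1$ and let $x=(z-H)^{-1}w_a$. Let $H'$ be $H$ with row and column $i$ removed, and let $h$ be the removed column without its diagonal entry. Put $x'=(z-H')^{-1}(w_a)_{-i}$. Block inversion gives
$$x_{-i}=x'+x_i(z-H')^{-1}h,\qquad x_i=G_{ii}\big(w_a(i)+h^\top x'\big).$$
The first identity shows that $\|x'\|_\infty\lesssim\|x\|_\infty$. Since $h$ is independent of $x'$, the second identity and Bernstein's inequality give
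$$|x_i|\lesssim\sqrt{\frac{\log n}n}+\frac{\log n}{\sqrt d}\|x\|_\infty.$$
Take a union bound over $i$ and over a $1/n$-grid of $z_1\le|z|\le\beta+3$. This yields $\|x\|_\infty\lesssim\sqrt{\log n/n}$, uniformly in $z$. A unit eigenvector with outlier eigenvalue $z$ satisfies $u=(z-H)^{-1}Su$, so it obeys the same bound. Consequently, for all $i$ and $t$,
$$(M^{2t})_{ii}\lesssim z_1^{2t}+\mu^{2t}\frac{\log n}n.\tag{17}$$

*The protocol.* Take $L=\lceil\log n/\log(z_0/z_1)\rceil$ and a public standard Gaussian vector $x_0=g_0$. In round $t$, node $i$ releases $\sum_{j\in A_i}x_{t-1}(j)/\sqrt d$ through Lemma 3.1, at privacy level $\varepsilon/(2L)$. By composition, this is $\varepsilon$-LEDP. After subtracting the public centering term, the analyst holds
$$x_t=Mx_{t-1}+s_tg_t,\qquad s_t=\gamma\|x_{t-1}\|_\infty,\qquad\gamma=\frac{2L\sqrt{10\log n}}{\varepsilon\sqrt d}=O(\log^{-4}n),$$
with independent standard Gaussian vectors $g_t$. The output is $x_L/\|x_L\|$.

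Put $\phi_t=z_1^t+\mu^t/\sqrt n$, so that $\phi_u\phi_t\le3\phi_{u+t}$. By (17), $\|M^ug_t\|_\infty\le C\phi_u\log n$ for all $u,t\le L$. We have
$$x_t=M^tg_0+\sum_{u=1}^ts_uM^{t-u}g_u.$$
Since $L\gamma\log n=o(1)$, induction gives $\|x_t\|_\infty\le2C\phi_t\log n$.

Let $u_1$ be a unit eigenvector whose eigenvalue has modulus $\mu$. Then
$$|\langle u_1,x_L\rangle|\ge\mu^L\big(|\langle u_1,g_0\rangle|-O(L\gamma\log^{3/2}n)\big)\ge\mu^L/\log n.$$
The component of $x_L$ orthogonal to the outlier eigenvectors has norm
$$O\Big(\sqrt n\Big(z_1^L+\sum_us_uz_1^{L-u}\Big)\Big)=O\big(\mu^L(n^{-1/2}+L\gamma\log n)\big)=O(\mu^L/\log^2n).$$
So the output $x$ satisfies $\|Mx\|\ge z_1-o(1)$, and hence $\|Sx\|\ge z_1-2-o(1)$. It follows that $|\langle w_a,x\rangle|$ is bounded below by a positive constant for some $a$. ∎

## Appendix C. Proof of Proposition 4.1

Let $\mathcal N\subset\mathcal P_k$ consist of the matrices whose entries are multiples of $2p/n$. Then $\log|\mathcal N|\le h:=n\log k+k^2\log(n+1)$.

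The score $u(B)=\sum_{i<j}(2A_{ij}B_{ij}-B_{ij}^2)$ has sensitivity at most $4p$. Sample $\widehat P\in\mathcal N$ with probability proportional to $\exp(\varepsilon u(B)/(8p))$. This is $\varepsilon$-edge private. With probability $1-e^{-x}$, the sampled score is within $8p(h+x)/\varepsilon$ of the maximum.

With norms and inner products taken over $i<j$,
$$u(B)-u(P)=-\|B-P\|^2+2\langle A-P,B-P\rangle.$$
By Bernstein's inequality and a union bound, with probability $1-2e^{-x}$, every $B\in\mathcal N$ satisfies
$$2|\langle A-P,B-P\rangle|\le\tfrac12\|B-P\|^2+Cp(h+x).$$
Combining these bounds and integrating over $x$ gives
$$\mathbb E\|\widehat P-P\|^2\lesssim\min_{B\in\mathcal N}\|B-P\|^2+ph/\varepsilon.$$
Rounding and the diagonal add $O(np^2)=O(ph)$. Dividing by $d^2$ proves the claim. ∎
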